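# Approximation of Stationary Fields by Synchronous Random Fields of Period Two.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Younes proved that synchronous random fields on $\mathbb Z^d$ are dense when their period is allowed to grow. We show that it need not grow. The fields of period two with local, translation invariant interactions, which are the equilibria of reversible probabilistic cellular automata, are dense among all stationary fields. The only exception is the case of two states in dimension one, where their closure consists of the reflection invariant fields and the right period is three. With at least three states, or period at least three, every finite marginal of a fully supported stationary field is reproduced exactly. The results for period two also hold for ordinary Gibbs fields with translation invariant pair potentials, without hidden variables.

**Keywords.** Synchronous distributions, probabilistic cellular automata, pair potentials, ground states.

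**AMS Classification.** Primary: 60G60, 60K35. Secondary: 82B20.

## 1 Introduction.

Let $F$ be a finite set of $q\ge2$ states and $\Omega=F^{\mathbb Z^d}$. A random field is a probability on $\Omega$, and it is *stationary* if it is invariant under translations. Consider a Gibbs distribution on $k$-tuples $(x^1,\dots,x^k)\in\Omega^k$ which is invariant under circular permutation of the layers $x^i$, and under which the sites of one layer are independent given the other layers. Following [Younes 1996], the law of $x^1$ is called a *synchronous field of period $k$*. It is an equilibrium of a chain which redraws all sites at once from the $k-1$ previous configurations.

For $k=2$ this chain is a reversible probabilistic cellular automaton, and the energy of the two layers can only contain two-body terms. Such fields are regarded as a narrow class ([Dawson 1975], [Kozlov and Vasilyev 1980]), and this is why larger periods were introduced. In [Younes 1996], an interaction between $l$ sites is spread over $l$ layers, which are held together by a large coupling $\alpha$. Theorem 7 of that paper states that synchronous fields are dense, and a stationary version is indicated after it. In both cases the period tends to infinity along the approximation.

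We ask whether one period can serve for all stationary fields. The interactions are required to be translation invariant, so that no sites can be set aside as hidden units. The answer is that *period two is enough, unless $d=1$ and $q=2$, in which case period three is necessary and sufficient* (Theorem 3 and Corollary 1). The coupling $\alpha$ can also be fixed in advance. When $q\ge3$ or $k\ge3$, the law of a fully supported stationary field on a finite window can be matched exactly (Theorem 4).

Our proofs also apply to a single layer, where they show that Gibbs fields of translation invariant pair potentials are dense, with the same exception. For instance, some Ising model on $\mathbb Z^2$, with a uniform external field and translation invariant pair couplings of finite radius, has a stationary phase with the following statistics. The identity $x_sx_{s+e_1}x_{s+e_2}=1$ holds with probability $0.99$, while the magnetization and all pair correlations up to distance $1000$ are below $0.01$ in absolute value.

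The earlier universal representations known to us all use some additional resource. Hidden Markov fields are dense when the number of hidden states grows ([Künsch et al. 1995]). Marginals on an interval are matched by Gibbs fields whose interactions involve the whole interval ([Goldstein et al. 2017]). Universal two-body spin models use auxiliary spins, together with inhomogeneous couplings ([De las Cuevas and Cubitt 2016]) or a large alphabet of tiles ([Kohler and Cubitt 2019]). Without such resources, pair potentials have been used to match *pair* correlations ([Kuna et al. 2007]) and to obtain particular ground states ([DiStasio et al. 2013]; see also [van Enter et al. 2020]). The approximation by reversible automata in [Dai Pra et al. 2012] concerns targets which already have pair interactions.

Our method is to approximate the target by a periodic configuration, and then to add a small density of defects, arranged so that a pair potential can recognize the result. The potentials have a very large radius and the fields have low entropy, so we make no claim about efficient sampling.

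Section 2 fixes the notation and explains the exceptional case. Section 3 contains the main constructions, which take place on finite groups. Section 4 transfers them to $\mathbb Z^d$, and shows that period two is not sufficient for the stronger, uniform approximation studied in [Younes 1996].

## 2 Stationary Synchronous Fields.

### 2.1 Definition.

For a configuration $x$ on an abelian group, put $(T_sx)_t=x_{s+t}$ and $\check x_t=x_{-t}$. Let $\mathcal P^s$ be the set of stationary fields, with the topology of convergence in distribution. We write $\pi_\Lambda$ for the marginal of $\pi$ on a finite set $\Lambda$, and $\check\pi$ for its image under $x\mapsto\check x$.

All potentials $\mathbf u=(u_C)$ on $\mathbb Z^d$ will be real valued, translation invariant and of finite radius. We say that $\mathbf u$ has *order* $r$ if $u_C=0$ for $|C|>r$. A *pair potential* is a potential of order two.

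We use the parametrization of [Younes 1996]. Fix $k\ge1$ and $\alpha\in\mathbb R$, and read layer indices modulo $k$. For $C=\{c_1<\dots<c_l\}$, ordered lexicographically, and $X=(x^1,\dots,x^k)$, let

$$\tilde u_C(X)=\frac1k\sum_{i=1}^k u_C(x^i_{c_1},x^{i+1}_{c_2},\dots,x^{i+l-1}_{c_l}).$$

Consider the formal Hamiltonian

$$\sum_C\tilde u_C(X)+\alpha\sum_s\sum_{i=1}^k\mathbf 1[x^i_s\ne x^{i+1}_s].\tag{1}$$

Let $\mathcal D_k(\alpha,\mathbf u)$ be the set of its Gibbs distributions which are stationary and invariant under circular permutation. This set is nonempty, convex and compact. Let $\mathcal S_k(\alpha,\mathbf u)$ be the set of the corresponding laws of $x^1$.

If $\mathbf u$ has order $k$, no elementary term of (1) involves two sites of the same layer, and the elements of $\mathcal S_k(\alpha,\mathbf u)$ are synchronous with period $k$. The definition makes sense for any order. In particular, $\mathcal S_1(\alpha,\mathbf u)$ is the set of ordinary stationary Gibbs fields of $\mathbf u$.

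### 2.2 The reversible case, and a symmetry.

For $k=2$ and a pair potential, the conditional law of $x^2$ given $x^1$ defines a local automaton with positive transition probabilities. The set $\mathcal S_2(\alpha,\mathbf u)$ consists of the stationary fields which are reversible for it. These are in fact all the stationary fields that it preserves ([Dai Pra et al. 2002], Proposition 3.3 and Remark 3.1).

With two states, pair potentials have a symmetry which cannot be removed.

**Proposition 1** *Let $q=2$ and let $\mathbf u$ be a pair potential. Then $\mathcal S_k(\alpha,\mathbf u)$ is stable under $\nu\mapsto\check\nu$. If $d=1$, it has a single element $\nu$, and $\nu=\check\nu$.*

Proof. Take $F=\{-1,1\}$. Up to constants, the first sum in (1) has the form

$$\sum_i\Big(\sum_{s<t}J_{t-s}\,x^i_sx^{i+1}_t+h\sum_sx^i_s\Big).$$

Hence (1) is invariant under the substitution $x^i_s\mapsto x^{2-i}_{-s}$, which reflects the first layer. In dimension one, a Hamiltonian of finite radius has only one Gibbs distribution. □

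## 3 Representation of periodic configurations by ground states.

### 3.1 Exposed sets.

Let $\Gamma$ be a finite abelian group. An *energy of order $r$* on $F^\Gamma$ is a translation invariant function which is a sum of functions of at most $r$ coordinates. A set $\mathcal A\subset F^\Gamma$ is *$r$-exposed* if it is the set of minimizers of such an energy.

An energy is *neutral* if it vanishes on all constant configurations. We say that $\mathcal A$ is *strongly $r$-exposed* if it contains no constant configuration and is the set of minimizers of a neutral energy of order $r$. The minimum is then negative, and can be taken equal to $-1$.

The *distance* between two configurations is the proportion of sites at which they differ. A configuration on one factor of a product of groups is identified with the configuration on the product which depends on that coordinate only. For $x\in F^{H\times G}$ and $s\in H$, we call $x_s=(x_{s,g})_{g\in G}$ a *fibre*. Finally, put

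$$r(q)=2\ \text{ if } q\ge3,\qquad r(2)=3.$$

**Theorem 1** *Let $H$ be a finite abelian group with $|H|\ge2$, let $w\in F^H$ and let $n\ge1$. There are a cyclic group $G$ of order prime to $n$ and a configuration $\xi\in F^{H\times G}$, at distance at most $1/|H|$ from $w$, whose translation orbit is strongly $r(q)$-exposed.*

For two states and order two, the reflection is the only remaining ambiguity.

**Theorem 2** *Let $q=2$, let $|H|$ be even and let $w\in F^H$. For every large prime $p$, there is a $2$-exposed set $\mathcal A\subset F^{H\times\mathbb Z/p}$, each element of which is at distance at most $2/|H|$ from a translate of $w$ or of $\check w$.*

Remark: The defects cannot be dispensed with. The subsets $\{0,1,3,4\}$ and $\{0,1,2,5\}$ of $\mathbb Z/8$ are not related by a translation or a reflection. They have the same differences, however, so no energy of order two separates them. This is the homometry phenomenon of [Patterson 1944].

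The theorems are proved in Sections 3.2 and 3.3. We shall use two ways of combining energies.

**Lemma 1** *Minimize a first energy of order $r$, then a second one among the minimizers of the first, and so on, finitely many times. The resulting set is the set of minimizers of a single energy of order $r$, which is neutral if all the given ones are.*

Indeed, $F^\Gamma$ is finite, so two successive energies $E,E'$ may be replaced by $KE+E'$ with $K$ large.

**Lemma 2** *Let $r\ge2$, let $\Gamma=\Gamma_1\times\dots\times\Gamma_m$, and let each $\mathcal A_j\subset F^{\Gamma_j}$ be strongly $r$-exposed. Then $\mathcal A=\bigcup_j\mathcal A_j$ is strongly $r$-exposed in $F^\Gamma$. Moreover, there are energies $I_j$ of order $r$ which coincide on $\mathcal A$ with the indicators of the $\mathcal A_j$.*

Proof. For $a\in F$, put $\chi_a(s)=\mathbf 1[x_s=a]$. First minimize the neutral energy

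$$\sum_{a\in F}\ \sum_{s\in\Gamma}\ \sum_{i<j}\ \sum_{g\in\Gamma_i,\,h\in\Gamma_j}\big(\chi_a(s)-\chi_a(s+g)-\chi_a(s+h)+\chi_a(s+g+h)\big)^2 .$$

It vanishes exactly when every $\chi_a$ is a sum of functions of one coordinate of $s$. A sum in which two of these functions are nonconstant takes at least three values, so each $\chi_a$ depends on at most one coordinate. Two nonconstant indicators which depend on different coordinates would both equal $1$ somewhere, which is impossible. The minimizers are therefore the configurations which depend on at most one coordinate.

Let $E_j$ be a neutral energy exposing $\mathcal A_j$, with minimum $-1$. Let $I_j(x)$ be the average of $-E_j$ over the restrictions of $x$ to the cosets of $\Gamma_j$. If $x$ depends only on coordinate $i$, then $I_i(x)=-E_i(x)$, and $I_j(x)=0$ for $j\ne i$ by neutrality. It remains to minimize $-\sum_jI_j$ and apply Lemma 1. □

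### 3.2 Proof of Theorem 1.

*Case $q=2$.* Take $F=\{0,1\}$ and $G=\mathbb Z/p$, with $p$ a prime not dividing $n$. Put $\xi_{t,g}=w_t$ for $t\ne0$, and $\xi_{0,g}=\mathbf 1[g=0]$. Writing $n_s=\sum_gx_{s,g}$, minimize successively

$$\sum_sn_s(n_s-1)(p-n_s),\qquad\sum_sn_s(p-n_s)\sum_{t\ne0}|n_{s+t}-pw_t|,\qquad-\sum_sn_s(p-n_s).$$

These energies are neutral. They have order three, because $|n_{s+t}-pw_t|$ is either $n_{s+t}$ or $p-n_{s+t}$. The first two are nonnegative and vanish at $\xi$. The first forces $n_s\in\{0,1,p\}$. The second forces $x$ to be a translate of $\xi$ as soon as some $n_s$ equals $1$. The third discards the configurations in which no $n_s$ equals $1$.

*Case $q\ge3$.* We first restrict each fibre to a list of $|H|$ types, and then force the types to appear in the right order. The types come from the next lemma.

**Lemma 3** *Let $a,b,c$ be distinct states, $l\ge1$ and $p>2l$. Define $y\in F^{\mathbb Z/p}$ by $y_0=b$, $y_1=\dots=y_l=c$, and $y_g=a$ elsewhere. The orbit of $y$ is strongly $2$-exposed.*

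Proof. The first energy counts the pairs $(g,h)$ such that $x_g=b$, $x_h\ne b$ and $x_h\ne y_{h-g}$. It is neutral and vanishes at $y$.

Suppose that it vanishes at a configuration $x$ in which both $b$ and $c$ occur, and let $B=\{g:x_g=b\}$. If $x_h=c$, then $h-g\in\{1,\dots,l\}$ for all $g\in B$. After a translation, we thus have $0\in B\subset\{1-l,\dots,0\}$. Taking $g=0$ shows that $x=y$ outside $B$, and in particular that $x_l=c$. Then $l-g\in\{1,\dots,l\}$ for $g\in B$, so that $B=\{0\}$ and $x=y$.

As a second energy, take minus the number of pairs $(g,h)$ with $x_g=b$ and $x_h=c$. □

Assume $F\subset\mathbb R$ and put $\zeta(a)=(a,a^2)$. For each $t\in H$, fix distinct states $a_t=w_t$, $b_t$, $c_t$ and an infinite set of primes not dividing $n$, these sets being pairwise disjoint. We shall choose $p_t$ in the set attached to $t$, and $l_t\ge1$ with $l_t+1\le p_t/|H|$. Let $y^t$ be the corresponding word of Lemma 3. The mean of $\zeta$ over this word is

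$$v_t=\zeta(a_t)+\frac1{p_t}\big(\zeta(b_t)-\zeta(a_t)\big)+\frac{l_t}{p_t}\big(\zeta(c_t)-\zeta(a_t)\big)\in\mathbb R^2 .$$

Order $H$ arbitrarily. We claim that the choice can be made so that

$$\sum_{j<t}\gamma(j,t)\det(v_j,v_t)\ne0\tag{2}$$

for every nonzero family of integers $\gamma(j,t)\in[-2,2]$.

Indeed, a polynomial which vanishes at all admissible points $(1/p_t,l_t/p_t)$ vanishes on infinitely many vertical lines, and is zero. Three points of a parabola are not collinear, so the same holds for the admissible values of $v_t$. Treating one $t$ at a time, we see that no nonzero polynomial on $(\mathbb R^2)^H$ vanishes at all admissible choices. It suffices to apply this to the product of the finitely many nonzero polynomials in (2).

Let $G=\prod_t\mathbb Z/p_t$, which is cyclic, and put $\xi_{t,g}=y^t_{g_t}$. The distance from $\xi$ to $w$ is at most $1/|H|$.

By Lemmas 2 and 3, some neutral energy of order two on $F^G$ is minimized exactly by the translates of the words $y^t$. Our first energy is its sum over the fibres. A minimizer $x$ has a *type map* $\sigma:H\to H$, such that $x_s$ is a translate of $y^{\sigma(s)}$. Different types depend on different coordinates of $G$. Hence $x$ is a translate of $\xi$ if and only if $\sigma$ is a translation of $H$.

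For any $x$, define

$$z_s=\frac1{|G|}\sum_g\zeta(x_{s,g}),\qquad A_s=\sum_{t\in H}\det(z_{s-t},v_t).$$

Both are sums of one-site functions. Our second energy is $\sum_{s,s'}(A_s-A_{s'})^2$, which is neutral and of order two. On the minimizers of the first energy we have $z_s=v_{\sigma(s)}$, whence

$$A_s=\sum_{j<t}\gamma_s(j,t)\det(v_j,v_t),\qquad\gamma_s(j,t)=\mathbf 1[\sigma(s-t)=j]-\mathbf 1[\sigma(s-j)=t].$$

If $\sigma$ is a translation, all $\gamma_s(j,t)$ vanish, and so does the second energy.

Conversely, suppose that the second energy vanishes and that $\sigma$ is not constant. By (2), $\gamma_s(j,t)$ does not depend on $s$. Summing over $s$ gives

$$|H|\,\gamma_s(j,t)=|\sigma^{-1}(j)|-|\sigma^{-1}(t)| .$$

The right-hand side has absolute value less than $|H|$, so $\gamma_s(j,t)=0$. Thus $\sigma(s-t)=j$ implies $\sigma(s-j)=t$, for all $s,t,j$. Taking $t=s$ gives $\sigma(s-\sigma(0))=s$, and $\sigma$ is a translation.

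The third energy is $-\sum_{s,s'}|z_s-z_{s'}|^2$, again neutral and of order two. It vanishes when $\sigma$ is constant. It takes one and the same negative value when $\sigma$ is a translation, since the $v_t$ are distinct by (2). Lemma 1 completes the proof. □

### 3.3 Proof of Theorem 2.

Take $F=\{-1,1\}$ and put $N=|H|$. We shall fix the total magnetization so that, for a reason of parity, one fibre must be nearly balanced. This fibre adopts a pseudo-random pattern. Through it, each other fibre can lower the energy by creating one defect, provided that its background has the sign prescribed by $w$.

**Lemma 4** *For every large prime $p$ there is $R:\mathbb Z/p\to\{-1,1\}$ with the following properties, where $R_\eta(h)=\frac12(R(h)+\eta R(-h))$ for $\eta=\pm1$.*

*(a) $|\sum_hR(h)\chi(h)|\le p^{2/3}$ for every character $\chi$ of $\mathbb Z/p$, including the trivial one.*

*(b) $\big|\sum_h|R_\eta(h)|-p/2\big|\le p^{2/3}$.*

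*(c) $\sum_h|R_\eta(h)\pm R_\eta(h+g)|\le\frac34p+p^{2/3}$ for all $g\ne0$ and both signs.*

Proof. Choose independent uniform signs. The sum in (a) has mean $0$, and the sum in (b) has mean $p/2+O(1)$. Except for three values of $h$, the summand in (c) is half the absolute value of a sum of four independent signs, and has mean $3/4$.

Changing one sign changes each of these sums by at most $4$. By the bounded differences inequality, a deviation of $p^{2/3}/2$ from the mean has probability at most $2\exp(-p^{1/3}/32)$; in (a) we apply this to the real and imaginary parts. There are only $O(p)$ sums. □

For $t\in H\setminus\{0\}$, put $\eta_t=w_tw_{-t}$ and $B_t=w_tR_{\eta_t}$. Then $B_{-t}(-h)=B_t(h)$, so the convolutions by $B_t$ and $B_{-t}$ are adjoint operators on $\ell^2(\mathbb Z/p)$. By (a), their norms are at most $p^{2/3}$.

For a configuration $x$, let $M_s=\sum_gx_{s,g}$, and let $z_s=x_s-M_s/p$ be the centred fibre. Define an energy of order two by

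$$E(x)=\frac7{16}\,p\sum_s\|z_s\|^2-\sum_{s\ne t}\langle z_t,B_{t-s}*z_s\rangle,\tag{3}$$

where the second sum is over ordered pairs. Define a test configuration $\xi$ by $\xi_{0,h}=-R(-h)$ and, for $t\neq0$,

$$\xi_{t,0}=-w_t,\qquad\xi_{t,g}=w_t\quad(g\ne0).$$

Its total magnetization is $pW+M'$, where $W=\sum_{t\ne0}w_t$ is odd and $M'=O(p^{2/3})$. Let $\mathcal A$ be the set of minimizers of $E$ under the constraint

$$\sum_sM_s=pW+M'.\tag{4}$$

The square of the difference between the two sides of (4) is an energy of order two, so $\mathcal A$ is $2$-exposed by Lemma 1.

For each $p$, pick an arbitrary $x\in\mathcal A$. All estimates below are for $p\to\infty$, with $H$ and $w$ fixed.

*Step 1: one fibre is nearly balanced and the others are nearly constant.* Let $Z(x)=\sum_s\|z_s\|^2$. The second sum in (3) is at most $Np^{2/3}Z(x)$ in absolute value, and $Z(\xi)\le p+4N$. Hence $E(x)\le E(\xi)$ implies $Z(x)\le p+o(p)$.

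Write $M_s=p\sigma_s(1-\delta_s)$, with $\sigma_s=\pm1$ and $0\le\delta_s\le1$. Since $\|z_s\|^2=p-M_s^2/p$, we get

$$\sum_s\delta_s+\sum_s\delta_s(1-\delta_s)\le1+o(1).$$

On the other hand, (4) gives $\sum_s\sigma_s\delta_s=\sum_s\sigma_s-W+o(1)$. The integer $\sum_s\sigma_s-W$ is odd, so $\sum_s\delta_s\ge1-o(1)$. It follows that one $\delta_s$ is $1-o(1)$ and all the others are $o(1)$.

Translate $x$ so that the exceptional index is $0$. For large $p$, (4) then gives

$$\sum_{t\ne0}\sigma_t=W.\tag{5}$$

For $t\ne0$, let $D_t=\{g:x_{t,g}\ne\sigma_t\}$ be the set of defects of fibre $t$. Their total number $D=\sum_{t\ne0}|D_t|$ is $o(p)$.

*Step 2: the energy of the defects.* By (4) and (5), $M_0=M'+O(D)$, so that

$$p\|z_0\|^2=p^2-M'^2+o(p)D.$$

For $t\ne0$ we have $z_t=-2\sigma_t(\mathbf 1_{D_t}-|D_t|/p)$ and $p\|z_t\|^2=4|D_t|(p-|D_t|)$. The terms of the second sum in (3) with $s,t\ne0$ therefore contribute $O(p^{2/3}D)$. Since $B_t*z_0$ has sum zero, the pairs $(0,t)$ and $(t,0)$ together contribute

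$$-2\langle z_t,B_t*z_0\rangle=4\sigma_t\sum_{g\in D_t}(B_t*z_0)(g).$$

By (a), $B_t*z_0$ and $B_t*x_0$ differ by a constant of size at most $p^{2/3}$. Putting $\phi_\eta=p^{-1}R_\eta*x_0$, we obtain

$$\frac{E(x)-\frac7{16}(p^2-M'^2)}{4p}=\sum_{t\ne0}\ \sum_{g\in D_t}\Big(\frac7{16}+\sigma_tw_t\,\phi_{\eta_t}(g)+o(1)\Big),\tag{6}$$

with an error uniform in $t$ and $g$.

The same formula applies to $\xi$, for which $\sigma_t=w_t$ and $D_t=\{0\}$. As $R_\eta(h)$ is either $0$ or $R(h)$, (b) gives in that case

$$\phi_\eta(0)=-\frac1p\sum_hR_\eta(h)R(h)=-\frac12+o(1).$$

The value of (6) at $\xi$ is thus $-(N-1)/16+o(1)$.

*Step 3: identification of the signs.* Whatever the fibre $x_0$ is, (b) and (c) give

$$|\phi_\eta(g)|\le\frac12+o(1),\qquad|\phi_\eta(g)|+|\phi_\eta(g')|\le\frac34+o(1)\quad(g\ne g').\tag{7}$$

Consider the inner sum in (6). It is zero if $D_t$ is empty. If $|D_t|\ge2$, averaging (7) over pairs shows that it is at least $|D_t|(\frac7{16}-\frac38-o(1))>0$. If $|D_t|=1$, it is at least $-\frac1{16}-o(1)$. Comparison with $\xi$ therefore forces, for every $t\ne0$,

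$$D_t=\{g_t\},\qquad\sigma_tw_t\,\phi_{\eta_t}(g_t)=-\frac12+o(1).$$

If $\eta_t=\eta_{t'}$, the second inequality in (7) implies $g_t=g_{t'}$, and then $\sigma_tw_t=\sigma_{t'}w_{t'}$. So $\sigma_tw_t$ is a function of $\eta_t$, that is, one of $1,-1,\eta_t,-\eta_t$. This means that $\sigma$ coincides outside $0$ with one of $w,-w,\check w,-\check w$. The negative signs are excluded by (5), because $W\ne0$.

Thus $x$ differs from $w$ or from $\check w$ only on the fibre $0$ and at $N-1$ other sites. The choice of $x\in\mathcal A$ was arbitrary, so this holds, up to translation, for all elements of $\mathcal A$ when $p$ is large. □

Remark: The identity $A_s=0$ in Section 3.2 is the "cross relation" of blind channel identification ([Xu et al. 1995]). Storing a pattern in the couplings, as in (3), is the idea of associative memories ([Hopfield 1982]).

## 4 Case of the infinite lattice.

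### 4.1 Density and exact marginals.

In Sections 4.1 to 4.4, $k\ge1$ and $\alpha\in\mathbb R$ are arbitrary and fixed.

**Theorem 3** *Let $\pi\in\mathcal P^s$ and let $\mathcal V$ be a neighbourhood of $\pi$.*

*(a) There is a potential $\mathbf u$ of order $r(q)$ such that $\mathcal S_k(\alpha,\mathbf u)\subset\mathcal V$.*

*(b) If $q=2$ and $\pi=\check\pi$, there is a pair potential with the same property.*

*(c) If $q=2$ and $d\ge2$, there is a pair potential $\mathbf u$ such that $\mathcal S_k(\alpha,\mathbf u)$ meets $\mathcal V$.*

By Proposition 1, the conclusion of (c) cannot in general be improved to an inclusion: the reflection symmetry has to be broken spontaneously. Potentials of order one give independent sites, so Theorem 3 and Proposition 1 answer our question completely.

**Corollary 1** *The set $\bigcup_{\mathbf u}\mathcal S_k(\alpha,\mathbf u)$ of synchronous fields, where $\mathbf u$ ranges over the potentials of order $k$, is dense in $\mathcal P^s$ if and only if $k\ge2$ and $(d,q,k)\ne(1,2,2)$. For $(d,q,k)=(1,2,2)$, its closure is $\{\pi\in\mathcal P^s:\pi=\check\pi\}$.*

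Taking a single layer in Theorem 3 gives a statement about ordinary Gibbs fields.

**Corollary 2** *The stationary Gibbs fields of translation invariant pair potentials of finite radius are dense in $\mathcal P^s$, unless $d=1$ and $q=2$. In that case their closure is $\{\pi\in\mathcal P^s:\pi=\check\pi\}$.*

On a given window, the approximation can be made exact.

**Theorem 4** *Let $\pi\in\mathcal P^s$ give positive probability to every finite pattern, and let $\Lambda\subset\mathbb Z^d$ be finite. There are a potential $\mathbf u$ of order $r(q)$ and a field $\nu\in\mathcal S_k(\alpha,\mathbf u)$ such that $\nu_\Lambda=\pi_\Lambda$.*

Thus $\nu$ can be taken synchronous with period two when $q\ge3$, and with period three when $q=2$. For $q=k=2$ we only prove approximation.

### 4.2 Two results from the theory of Gibbs fields.

For a potential $\mathbf u$, let $f_{\mathbf u}$ be the sum of the $\tilde u_C$ over the sets $C$ whose first element is $0$. The first sum in (1) is then $\sum_sf_{\mathbf u}\circ T_s$. For a stationary probability $\mu$ on $\Omega^k$, put $e_{\mathbf u}(\mu)=\int f_{\mathbf u}\,d\mu$. This is linear in $\mathbf u$ and continuous in $\mu$.

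By the variational principle ([Georgii 1988], Chapter 15), a stationary Gibbs distribution minimizes mean energy minus entropy among stationary probabilities. The entropy lies in $[0,k\log q]$. Hence, for $\mu\in\mathcal D_k(\alpha,\mathbf u)$ and every stationary $\mu'$,

$$e_{\mathbf u}(\mu)\le e_{\mathbf u}(\mu')+\kappa,\qquad\kappa=k(\log q+|\alpha|).\tag{8}$$

The second result is needed only for Theorem 3(c). Let $U_0$ be a translation invariant Hamiltonian of finite radius, with a finite state space and a finite nonempty set $\mathcal B$ of periodic ground states. It satisfies the *Peierls condition* if, for every large $b$, there is $\tau>0$ with the following property. Whenever $X$ differs from some $\omega\in\mathcal B$ at finitely many sites, $U_0(X)-U_0(\omega)$ is at least $\tau$ times the number of cubes of side $b$ on which $X$ agrees with no element of $\mathcal B$.

**Existence of a stable phase** ([Pirogov and Sinai 1975], [Zahradník 1984]). *Let $d\ge2$, let $U_0$ satisfy the Peierls condition, and let $U_1$ be translation invariant with finite radius. For every $\epsilon>0$ and all large $\beta$, there are $\omega\in\mathcal B$ and a Gibbs distribution $\mu$ for $\beta U_0+U_1$ such that $\mu(X_s\ne\omega_s)\le\epsilon$ for all $s$.*

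### 4.3 Proof of Theorem 3.

Let $\Gamma=\mathbb Z^d/L$ be a finite quotient, and identify $F^\Gamma$ with the set of $L$-periodic configurations. For such a configuration $x$, put $\tilde x=(x,\dots,x)\in\Omega^k$. Let $\rho_x$ and $\tilde\rho_x$ be the uniform probabilities on the translates of $x$ and of $\tilde x$.

An energy $E$ of order $r$ on $F^\Gamma$ yields a potential of order $r$, as follows. Choose a set of representatives $Q\ni0$ of $\Gamma$, regard the terms of $E$ as functions of $x_Q$, and take all their translates. The resulting potential $\mathbf g$ satisfies

$$e_{\mathbf g}(\tilde\rho_x)=\frac1{|Q|}\sum_{s\in Q}f_{\mathbf g}(T_s\tilde x)=E(x),\qquad x\in F^\Gamma.\tag{9}$$

**Lemma 5** *Let $\mathcal A\subset F^\Gamma$ be $r$-exposed, with $r\ge2$, and put $\tilde{\mathcal A}=\{\tilde x:x\in\mathcal A\}$. There is a potential $\mathbf v$ of order $r$ such that $e_{\mathbf v}(\mu)\ge0$ for all stationary $\mu$, with equality if and only if $\mu(\tilde{\mathcal A})=1$. The Hamiltonian $\sum_sf_{\mathbf v}\circ T_s$ has $\tilde{\mathcal A}$ as its set of periodic ground states, and satisfies the Peierls condition.*

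Proof. Let $a_1,\dots,a_d$ be a basis of $L$ made of lexicographically positive vectors. The function

$$\ell(X)=\sum_{j=1}^d\sum_{i=1}^k\Big(\mathbf 1[x^i_0\ne x^{i+1}_{a_j}]+\mathbf 1[x^i_0\ne x^{i+1}_{2a_j}]\Big)$$

equals $f_{\mathbf l}$ for a pair potential $\mathbf l$. If all its translates vanish at $X$, then $x^{i+1}_{s+a_j}=x^i_s=x^{i+1}_{s+2a_j}$ for all $s,i,j$. So each layer is $L$-periodic, and consequently all layers are equal: $X=\tilde x$ with $x\in F^\Gamma$.

Let $E\ge0$ be an energy of order $r$ with zero set $\mathcal A$, let $\mathbf g$ be its potential, and put $\bar f=|Q|^{-1}\sum_{s\in Q}f_{\mathbf g}\circ T_s$. Let $Q'$ be a finite set containing $Q$, its translates by the unit vectors, and all sites on which $\bar f$ depends. By compactness, there is a finite set $Q''$ such that, if $\ell(T_sX)=0$ for all $s\in Q''$, then $X$ agrees on $Q'$ with some $\tilde x$, $x\in F^\Gamma$. For $K>\max|\bar f|$, put

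$$\Phi=\bar f+K\sum_{s\in Q''}\ell\circ T_s,\qquad\mathbf v=\mathbf g+K|Q''|\,\mathbf l .$$

The functions $\Phi$ and $f_{\mathbf v}$ define the same Hamiltonian and have the same stationary expectations. By (9), $\Phi\ge0$ and $\Phi$ vanishes on $\tilde{\mathcal A}$. Moreover, $\Phi(X)=0$ only if $X$ agrees on $Q'$ with an element of $\tilde{\mathcal A}$.

If $\Phi(T_sX)$ vanishes at two neighbouring sites $s$, the two elements of $\tilde{\mathcal A}$ obtained in this way agree on a translate of $Q$, and are equal. Hence every cube on which $X$ agrees with no element of $\tilde{\mathcal A}$ contains a site $s$ with $\Phi(T_sX)>0$. Since $\Phi$ takes finitely many values, all the assertions follow. (This way of checking the Peierls condition is that of [Holsztyński and Slawny 1978].) □

We may assume that $\mathcal V=\{\nu:\|\nu_\Lambda-\pi_\Lambda\|<\epsilon\}$, where $\Lambda=-\Lambda$ and the norm is total variation. We use three elementary facts.

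1. For every large $N$, there is a configuration $w$ on $H=(\mathbb Z/N)^d$ with $\|(\rho_w)_\Lambda-\pi_\Lambda\|<\epsilon/3$. To see this, fill as much of $H$ as possible with independent samples of $\pi$ on cubes of a large fixed side, and apply the law of large numbers.
2. If $x$ and $y$ are at distance $\delta$, then $\|(\rho_x)_\Lambda-(\rho_y)_\Lambda\|\le|\Lambda|\delta$.
3. Finite cyclic groups are quotients of $\mathbb Z^d$. By the Chinese remainder theorem, so is a product of finite quotients of pairwise coprime orders, through the diagonal map.

Choose such a $w$, with $N$ even and $2|\Lambda|/|H|<\epsilon/3$.

For (a), let $\mathcal A$ be the orbit given by Theorem 1 with $n=N$. For (b), let $\mathcal A$ be the set given by Theorem 2 with $p>N$. In both cases $\rho_x\in\mathcal V$ for all $x\in\mathcal A$. Take $\mathbf v$ from Lemma 5. By (8),

$$e_{\mathbf v}(\mu)\le\kappa/\beta\qquad\text{for all }\mu\in\mathcal D_k(\alpha,\beta\mathbf v).$$

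Every limit point of such distributions as $\beta\to\infty$ is therefore a mixture of the $\tilde\rho_x$, $x\in\mathcal A$. Since $\mathcal V$ is open and convex, compactness gives $\mathcal S_k(\alpha,\beta\mathbf v)\subset\mathcal V$ for large $\beta$.

For (c), take $\mathcal A$ from Theorem 2 and $\mathbf v$ from Lemma 5. Apply the existence of a stable phase, with state space $F^k$ and with $U_1$ the second sum in (1). For large $\beta$, we get $x\in\mathcal A$ and a Gibbs distribution under which each $X_s$ differs from $\tilde x_s$ with probability at most $\epsilon/(3|\Lambda|)$.

Average this distribution over circular permutations and over the translations in a large cube, and take a limit point. This gives $\nu\in\mathcal S_k(\alpha,\beta\mathbf v)$ with $\|\nu_\Lambda-(\rho_x)_\Lambda\|\le\epsilon/3$. Hence $\nu$ or $\check\nu$ belongs to $\mathcal V$. Both are in $\mathcal S_k(\alpha,\beta\mathbf v)$, by Proposition 1. □

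### 4.4 Proof of Theorem 4.

Let $\mathcal M=\{\rho_\Lambda:\rho\in\mathcal P^s\}$, a compact convex set, and let $\mathcal W$ be the Euclidean space spanned by the differences of its elements.

**Lemma 6** *The point $\pi_\Lambda$ is in the relative interior of $\mathcal M$.*

Proof. Otherwise, there is a function $f$ of $x_\Lambda$ such that $\int f\,d\rho$ is minimal over $\mathcal P^s$ at $\rho=\pi$, and is not constant on $\mathcal P^s$. On a large cube $Q$, there are then two patterns $y,y'$ such that $\sum_{s+\Lambda\subset Q}f\circ T_s$ is larger for $y$ than for $y'$ by a fixed positive multiple of $|Q|$. Boundary terms are $o(|Q|)$. So, for $Q$ large, replacing $y$ by $y'$ lowers $\sum_sf\circ T_s$ by at least $1$, whatever the surrounding configuration.

Sample $x$ from $\pi$, and cut $\mathbb Z^d$ into translates of $Q$ by an independent, uniformly shifted grid. Replace $y$ by $y'$ in every cell where it occurs. The resulting field is stationary, and the mean of $f$ has decreased by at least $\pi_Q(y)/|Q|>0$. This is a contradiction. □

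By Lemma 6, there are points $m_1,\dots,m_J\in\mathcal M$ and $c>0$ such that

$$\max_j\langle\theta,m_j-\pi_\Lambda\rangle\ge c\qquad\text{for all unit vectors }\theta\in\mathcal W.\tag{10}$$

After halving $c$, this remains true under small perturbations of the $m_j$. We may therefore assume that $m_j=(\rho_{\xi^j})_\Lambda$, where $\xi^j$ is given by Theorem 1 on a quotient $\Gamma_j=(\mathbb Z/N_j)^d\times G_j$, as in Section 4.3. Choosing successively $N_j$ to be a large prime and $|G_j|$ to be prime to all orders already used, we make the $|\Gamma_j|$ pairwise coprime.

By Lemma 2, the union $\mathcal A$ of the orbits of the $\xi^j$ is $r(q)$-exposed on $\prod_j\Gamma_j$. Let $\mathbf v$ be given by Lemma 5, and let $\mathbf g_j$ be the potential associated with the energy $I_j$ of Lemma 2. For $\theta$ in the closed unit ball $\mathbb B$ of $\mathcal W$, put

$$\mathbf g_\theta=\sum_j\langle\theta,m_j-\pi_\Lambda\rangle\,\mathbf g_j,\qquad\mathbf u_\theta=K\mathbf v-\frac{2\kappa}c\,\mathbf g_\theta .$$

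For a stationary $\mu$ on $\Omega^k$, let $y(\mu)\in\mathcal W$ be the law of $x^1_\Lambda$ minus $\pi_\Lambda$. If $e_{\mathbf v}(\mu)=0$, then $\mu$ is a mixture of the $\tilde\rho_{\xi^j}$, and (9) gives

$$e_{\mathbf g_\theta}(\mu)=\langle\theta,y(\mu)\rangle.\tag{11}$$

We claim that, for $K$ large enough,

$$\langle\theta,y(\mu)\rangle>0\qquad\text{whenever }|\theta|=1\text{ and }\mu\in\mathcal D_k(\alpha,\mathbf u_\theta).\tag{12}$$

Indeed, apply (8) with $\mu'=\tilde\rho_{\xi^j}$, where $j$ attains the maximum in (10). We obtain

$$Ke_{\mathbf v}(\mu)-\frac{2\kappa}c\,e_{\mathbf g_\theta}(\mu)\le-\kappa .$$

Hence $e_{\mathbf g_\theta}(\mu)\ge c/2$ and $e_{\mathbf v}(\mu)=O(1/K)$, uniformly in $\theta$. If (12) failed for arbitrarily large $K$, a limit point $(\theta,\mu)$ would satisfy $e_{\mathbf v}(\mu)=0$, $e_{\mathbf g_\theta}(\mu)\ge c/2$ and $\langle\theta,y(\mu)\rangle\le0$. This contradicts (11).

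Fix such a $K$ and put $Y(\theta)=\{y(\mu):\mu\in\mathcal D_k(\alpha,\mathbf u_\theta)\}$. These sets are nonempty and convex. The graph of $Y$ is closed, because the conditional probabilities defining the Gibbs distributions are local and continuous in $\theta$. Kakutani's theorem therefore gives a fixed point $(\theta,y)$ of the correspondence

$$(\theta,y)\ \longmapsto\ \Big(\operatorname*{argmin}_{\theta'\in\mathbb B}\langle\theta',y\rangle\Big)\times Y(\theta)$$

on $\mathbb B\times(\mathcal M-\pi_\Lambda)$. If $y\ne0$, then $\theta=-y/|y|$, contrary to (12). So $0\in Y(\theta)$, and the theorem holds with $\mathbf u=\mathbf u_\theta$. □

### 4.5 Case of uniform approximation.

On a finite set $S$, Corollary 1 of [Younes 1996] gives more than weak approximation. When the period is at least the order of the potential of $\pi$, it makes $|S|^{-1}\max_x|\log(\nu(x)/\pi(x))|$ small as $\alpha\to\infty$. In this sense, periods larger than two are really needed.

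**Proposition 2** *For all $d$ and $q$, there are a potential $\mathbf w$, an integer $b$ and $c>0$ with the following property. Let $n$ be a multiple of $b$, and let $\pi$ be the Gibbs field of $\mathbf w$ on $S=(\mathbb Z/n)^d$. Let $\nu$ be the field of period two on $S$ defined by any $\alpha$ and any translation invariant pair potential. Then*

$$\max_x\Big|\log\frac{\nu(x)}{\pi(x)}\Big|\ge c\,|S| .$$

Proof. The energy of the two layers can be written $\sum_{s,t}J_{s-t}(x^1_s,x^2_t)$, with the one-site terms and the coupling $\alpha$ included in $J_0$. Let $\Gamma=(\mathbb Z/b)^d$. Summing over $x^2$ gives, for $x\in F^\Gamma$,

$$\nu(x)^{(b/n)^d}=\lambda\prod_{t\in\Gamma}\ \sum_{a\in F}\ \prod_{s\in\Gamma}z_{s-t}(x_s,a)=:P_x(\lambda,z),$$

where $\lambda>0$ and $z_s=\exp(-\sum_{s'\equiv s\bmod b}J_{s'})$. The polynomial $P_x$ has $q^2b^d+1$ variables, and depends only on the orbit of $x$. There are at least $q^{b^d}/b^d$ orbits, so these polynomials are algebraically dependent when $b$ is large.

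The functions $x\mapsto\log P_x(\lambda,z)$ are therefore not dense among the translation invariant functions on $F^\Gamma$. Let $-E$ be such a function at uniform distance $c'>0$ from them. Since $\lambda$ is free, the same holds for $-E$ plus any constant.

Let $\mathbf w$ consist of the translates of $b^{-d}E$, regarded as a function on a cube of side $b$. For $x\in F^\Gamma$, $(b/n)^d\log\pi(x)$ equals $-E(x)$ plus a constant. The result follows with $c=c'b^{-d}$. □

We do not know whether some fixed period $k\ge3$ suffices for this uniform approximation.
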